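\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf\Large A short proof of the routing rule\\ in symmetric, disorder-free multiregion networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A region of a neural circuit can sustain its own activity or relay the activity of others. Clark and Beiran studied this competition in a mean-field model with symmetric, rank-one-plus-diagonal interactions. Without disorder, they found a family of fixed points and a rule selecting the stable ones: a region routes when its indirect self-interaction exceeds its direct self-interaction. We give a short proof of this rule. The linearized feedback is a product of three maps, none of which lengthens a perturbation, so one Cauchy--Schwarz inequality gives linear stability, and its equality case gives the neutral directions. If the rule is violated and some region routes, an explicit eigenvector proves instability, which had been checked only numerically. If no region routes, the rule is not necessary, and we give the exact replacement. Separately, for arbitrary symmetric interactions without disorder, we exhibit a global Lyapunov function whose global minima are exactly the stable fixed points.
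\end{abstract}

\tableofcontents

\section{Introduction}

Brain regions both generate activity and exchange it, and the exchange can be confined to low-dimensional communication subspaces \citep{semedo}. Recurrent networks with low-rank connectivity make such low-dimensional activity accessible to analysis \citep{mastrogiuseppe,beiran}. Clark and Beiran \citep{clark} coupled several of these networks through rank-one matrices and derived mean-field equations for the currents between regions.

Their central exact result concerns symmetric effective interactions without disorder. Each region $\mu$ has a direct self-interaction $a^\mu$ and an indirect one, $b^\mu$. Within a combinatorial family of fixed points, stability selects those in which the routing regions are the ones with $a^\mu<b^\mu$ \citep[Sec.~5.2]{clark}. We call this the \textit{routing rule}.

However, the only proof known to us \citep[App.~A.4]{clark} gives little indication of why the rule is so simple. It expands the derivative of a local energy region by region, splits the perturbation into symmetric and antisymmetric parts, and bounds the resulting terms separately for the two kinds of region. As its authors point out, growth of the local energy does not imply instability, and they settle that point by diagonalizing the Jacobian numerically.

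We keep their local energy, but we factor the Jacobian instead of expanding it. The proof then rests on two ideas:

\textbf{Key idea 1:} The linearized feedback shrinks each row of the perturbation, reweights the entries, and transposes the result. The routing rule says that no weight exceeds one.

\textbf{Key idea 2:} Perturbing a current that vanishes at the fixed point leaves all gains unchanged to first order. Such currents supply explicit eigenvectors, with one or two nonzero entries.

Section~\ref{sec:proof} contains the whole proof. It also shows that the necessity of the rule requires at least one routing region. In the remaining case the unqualified statement is false, and Section~\ref{sec:none} gives the correct one. Section~\ref{sec:global}, which the short proof does not use, answers the question in \citep{clark} of whether the dynamics have a global energy function.

\section{Multiregion Network Model}

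We first recall the mean-field dynamics and then the form of the interactions.

\subsection{Dynamics}

There are $R\ge2$ regions, and $S^{\mu\nu}$ is the current from region $\nu$ to region $\mu$. With no disorder, orthonormal input patterns, and symmetric effective interactions $c^{\mu\nu}=c^{\nu\mu}$, the system whose stability is analyzed in \citep{clark} is
\begin{equation}
\dot S^{\mu\nu}=-S^{\mu\nu}+c^{\mu\nu}\psi^\nu S^{\nu\mu},
\qquad
\psi^\nu=\Big(1+\frac{\pi}{2}|\bm S^\nu|^2\Big)^{-1/2}.
\label{eq:dyn}
\end{equation}
Here $\bm S^\nu\in\mathbb R^R$ is row $\nu$ of $S$, and $\psi^\nu\in(0,1]$ is the gain of region $\nu$. All of our results concern Eq.~\ref{eq:dyn}. Matrices carry the Frobenius inner product and norm, and a subscript $0$ denotes a value at a fixed point $S_0$.

The only nonlinearity is the map $\bm S^\mu\mapsto\psi^\mu\bm S^\mu$. Its Jacobian is $\psi^\mu K^\mu$, where
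\begin{equation}
K^\mu\bm v=\bm v-\frac{\pi}{2}(\psi^\mu)^2(\bm S^\mu\cdot\bm v)\,\bm S^\mu.
\label{eq:K}
\end{equation}
Thus $K^\mu$ multiplies $\bm S^\mu$ by $(\psi^\mu)^2$ and fixes every vector orthogonal to it. Let $K$ be the operator on matrices that applies $K^\mu$ to row $\mu$. It is self-adjoint, with eigenvalues in $(0,1]$.

\subsection{Connectivity}

Unless stated otherwise, the interactions have the rank-one-plus-diagonal form of \citep{clark},
\begin{equation}
c^{\mu\nu}=u^\mu u^\nu\quad(\mu\neq\nu),\qquad c^{\mu\mu}=a^\mu,\qquad b^\mu=(u^\mu)^2>0,
\label{eq:c}
\end{equation}
with arbitrary real $a^\mu$. A region with $u^\mu=0$ would be disconnected from the others, and the local energy below would be undefined.

\section{Fixed Points and the Routing Rule}

\subsection{Routing and Non-Routing Regions}

For a set of regions $\Rt$, let $\Fam(\Rt)$ be the set of matrices satisfying
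\begin{subequations}\label{eq:family}
\begin{align}
&u^\nu S^{\mu\nu}=u^\mu S^{\nu\mu} &&\text{for all }\mu,\nu,\label{eq:fam-sym}\\
&S^{\mu\mu}=0,\quad \psi^\mu=1/b^\mu<1 &&\text{for }\mu\in\Rt\text{ (routing)},\\
&S^{\mu\nu}=0\ \ (\nu\neq\mu),\quad \psi^\mu=1/a^\mu &&\text{for }\mu\notin\Rt\text{ (non-routing)}.
\end{align}
\end{subequations}
Substitution in Eq.~\ref{eq:dyn} shows that these matrices are fixed points. They form the family of \citep[Eqs.~16--19]{clark}, and Appendix~\ref{app:family} determines when $\Fam(\Rt)$ is nonempty. Allowing ties, the routing rule is
\begin{equation}
a^\mu\le b^\mu\ \text{ for all }\mu\in\Rt,\qquad a^\mu\ge b^\mu\ \text{ for all }\mu\notin\Rt.
\label{eq:rule}
\end{equation}

\subsection{Stability Analysis}
\label{sec:proof}

Let $\sigma$ be a perturbation evolving under the linearization of Eq.~\ref{eq:dyn} at $S_0$. Following \citep{clark}, we rescale it and define the local energy,
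\begin{equation}
z^{\mu\nu}=\sigma^{\mu\nu}/u^\mu,\qquad E=\tfrac12\|z\|^2.
\end{equation}

\medskip\noindent\textbf{Theorem 1 (routing rule).} {\itshape Let $c$ be as in Eq.~\ref{eq:c}, and let $S_0\in\Fam(\Rt)$.
\begin{enumerate}
\item[(a)] If Eq.~\ref{eq:rule} holds, then $\dot E\le0$ for every $\sigma$, so $S_0$ is linearly stable.
\item[(b)] If Eq.~\ref{eq:rule} fails and $\Rt\neq\emptyset$, then the Jacobian has a positive eigenvalue. Hence $S_0$ is unstable, and $\dot E>0$ along the eigenvector.
\item[(c)] If Eq.~\ref{eq:rule} holds with strict inequalities, then $\dot E=0$ if, and only if, $\sigma$ preserves Eqs.~\ref{eq:family} to first order. Such perturbations are stationary.
\end{enumerate}}

\noindent\textit{Proof.} By Eq.~\ref{eq:K}, the linearization is $\dot\sigma^{\nu\mu}=-\sigma^{\nu\mu}+c^{\mu\nu}\psi_0^\mu(K\sigma)^{\mu\nu}$, with $K$ evaluated at $S_0$. Since $K$ acts row by row, $(K\sigma)^{\mu\nu}=u^\mu(Kz)^{\mu\nu}$. Dividing by $u^\nu$ gives
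\begin{equation}
\dot z=-z+(WKz)^{\top},
\label{eq:factor}
\end{equation}
where $W$ multiplies entry $(\mu,\nu)$ by the weight $w^{\mu\nu}=c^{\mu\nu}\psi_0^\mu u^\mu/u^\nu$:
\begin{equation}
\begin{array}{c|cc}
w^{\mu\nu} & \nu=\mu & \nu\neq\mu\\ \hline
\mu\in\Rt & a^\mu/b^\mu & 1\\
\mu\notin\Rt & 1 & b^\mu/a^\mu
\end{array}
\label{eq:weights}
\end{equation}
Since $a^\mu=1/\psi_0^\mu>0$ for $\mu\notin\Rt$, the rule says that every weight is at most one.

(a) Let $W_+$ be $W$ with any negative weights replaced by zero. Under the rule, neither $K$ nor $W_+$ increases norms, so the Cauchy--Schwarz inequality gives
\begin{equation}
\dot E=\ip{z^\top}{WKz}-\|z\|^2\ \le\ \ip{z^\top}{W_+Kz}-\|z\|^2\ \le\ 0.
\label{eq:CS}
\end{equation}
The first inequality holds because only $w^{\mu\mu}$ with $\mu\in\Rt$ can be negative. There $S_0^{\mu\mu}=0$, so $(Kz)^{\mu\mu}=z^{\mu\mu}$ and the weight multiplies the square $(z^{\mu\mu})^2$.

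(b) Let $e_{\mu\nu}$ be the matrix with a single one, in position $(\mu,\nu)$. If $S_0^{\mu\nu}=0$, then $Ke_{\mu\nu}=e_{\mu\nu}$. If some $\mu\in\Rt$ has $a^\mu>b^\mu$, then $e_{\mu\mu}$ is therefore an eigenvector of Eq.~\ref{eq:factor}, with eigenvalue $a^\mu/b^\mu-1>0$. If some $\mu\notin\Rt$ has $r=b^\mu/a^\mu>1$, choose $\nu\in\Rt$ and $z=e_{\mu\nu}+\sqrt r\,e_{\nu\mu}$. Then $(WKz)^\top=r\,e_{\nu\mu}+\sqrt r\,e_{\mu\nu}=\sqrt r\,z$, so the eigenvalue is $\sqrt r-1>0$.

(c) Equality in Eq.~\ref{eq:CS} forces $\|W_+Kz\|=\|Kz\|=\|z\|$ and $W_+Kz=z^\top$. A self-adjoint operator with eigenvalues in $[0,1]$ preserves the norm of a vector only if it fixes the vector. Hence
\begin{equation}
Kz=z,\qquad W_+z=z,\qquad z^\top=z.
\label{eq:neutral}
\end{equation}
Conversely, these conditions give $Wz=z$ and so $\dot z=0$. The first says that $\bm S_0^\mu\cdot\bm\sigma^\mu=0$ for all $\mu$, so that the gains are unchanged to first order. The second says that $\sigma$ vanishes wherever the weight is below one, which is the zero pattern of Eqs.~\ref{eq:family}. The third is Eq.~\ref{eq:fam-sym} for $\sigma$. \done

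\medskip
With $M=|\Rt|$, the neutral directions in (c) span at least $M(M-3)/2$ dimensions. Where the constraints are independent, they are the translations along the manifold $\Fam(\Rt)$ (Appendix~\ref{app:manifold}).

\subsection{Fixed Points without Routing}
\label{sec:none}

Part (b) needed a routing region to serve as a partner. If $\Rt=\emptyset$, then $S_0$ is diagonal, every $a^\mu\ge1$, and Eq.~\ref{eq:factor} splits into blocks of size one and two. With $r^\mu=b^\mu/a^\mu$,
\begin{equation}
\dot z^{\mu\mu}=-\big(1-(a^\mu)^{-2}\big)z^{\mu\mu},\qquad
\dot z^{\nu\mu}=-z^{\nu\mu}+r^\mu z^{\mu\nu}\quad(\mu\neq\nu).
\end{equation}
The diagonal entries never grow. A pair $(x,y)=(z^{\mu\nu},z^{\nu\mu})$ has eigenvalues $-1\pm\sqrt{r^\mu r^\nu}$ and contributes $(r^\mu+r^\nu)xy-x^2-y^2$ to $\dot E$. Therefore, for $\Rt=\emptyset$,
\begin{subequations}
\begin{align}
S_0\text{ is linearly stable}&\iff r^\mu r^\nu\le1\ \text{ for all }\mu\neq\nu,\\
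\dot E\le0\text{ for every }\sigma&\iff r^\mu+r^\nu\le2\ \text{ for all }\mu\neq\nu.
\end{align}
\end{subequations}
Both conditions allow one region, but no more, to violate the rule. For example, take $(a^1,a^2)=(2,8)$ and $(b^1,b^2)=(3,2)$, so that $r^1+r^2=7/4$. Then $\dot E<0$ for every $\sigma\neq0$, although region 1 is non-routing and has $a^1<b^1$. The hypothesis $\Rt\neq\emptyset$, which is not stated in \citep{clark}, thus cannot be dropped.

\section{General Symmetric Interactions and Global Dynamics}
\label{sec:global}

We now go beyond the linearization and let $c$ be any real symmetric matrix. In terms of the outputs $Y^{\mu\nu}=\psi^\mu S^{\mu\nu}$, Eq.~\ref{eq:dyn} is a symmetric network whose activation function is the gradient of the convex function $(2/\pi)\sum_\mu1/\psi^\mu$. The construction of Krotov and Hopfield \citep{krotov} assigns to such a network the energy
\begin{equation}
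F(S)=-\frac2\pi\sum_\mu\psi^\mu-\frac12\sum_{\mu,\nu}c^{\mu\nu}Y^{\mu\nu}Y^{\nu\mu}.
\label{eq:F}
\end{equation}
The role of the routing rule passes to the requirement that no feedback loop has gain above one,
\begin{equation}
c^{\mu\mu}\psi_0^\mu\le1\ \text{ for all }\mu,\qquad (c^{\mu\nu})^2\psi_0^\mu\psi_0^\nu\le1\ \text{ for all }\mu\neq\nu.
\label{eq:loop}
\end{equation}
Below, \textit{stable} means Lyapunov stable for the nonlinear system.

\medskip\noindent\textbf{Theorem 2.} {\itshape Consider Eq.~\ref{eq:dyn} with any real symmetric $c$.
\begin{enumerate}
\item[(a)] $F$ strictly decreases along nonconstant trajectories. Every trajectory converges to a fixed point, and for Lebesgue-almost every initial condition the limit is stable.
\item[(b)] For a fixed point, the following are equivalent: it is stable; it satisfies Eq.~\ref{eq:loop}; it is a global minimum of $F$. All stable fixed points have the same gains.
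\item[(c)] Let $c$ be as in Eq.~\ref{eq:c}, with $a^\mu\neq b^\mu$ for all $\mu$, and put $\Rt_*=\{\mu:a^\mu<b^\mu\}$. If $\Fam(\Rt_*)$ is nonempty, it is the set of all stable fixed points.
\end{enumerate}}

The proof completes a square in $F$ and is given in Appendices~\ref{app:energy} and~\ref{app:convergence}. At a point of $\Fam(\Rt)$, the routing rule gives $a^\mu\psi_0^\mu\le1$ and $b^\mu\psi_0^\mu\le1$, which imply Eq.~\ref{eq:loop}. The fixed points of Theorem~1(a) are therefore nonlinearly stable, despite any neutral directions.

\section{Discussion}

The model, the fixed-point family, the routing rule, and the local energy with its rescaling are due to Clark and Beiran \citep{clark}. The simplification comes from Eq.~\ref{eq:factor}, which treats both kinds of region at once and requires no decomposition of the perturbation. It also explains their conditions on the gain. For a general positive gain $\psi(A)$, with $A=|\bm S^\mu|^2$, the nontrivial eigenvalue of $K^\mu$ is $1+2A\psi'/\psi$. Their inequalities $\psi'<0$ and $-A\psi'/\psi\le1$ place this eigenvalue in $[-1,1]$, which is all that Eq.~\ref{eq:CS} needs.

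Both key ideas have familiar relatives. Bounding feedback in a weighted norm is standard in contraction analysis \citep{lohmiller}, which Kozachkov et al.\ \citep{kozachkov} applied to assemblies of recurrent networks. Here the bound is local and can be attained, as it must be along a continuum of fixed points. Testing whether a vanishing current can grow is analogous to invasion analysis in population dynamics \citep{hofbauer}.

Likewise, $F$ is an instance of a known construction \citep{krotov} that extends the energies of Cohen and Grossberg \citep{cohen} and Hopfield \citep{hopfield}. The associated gradient structure is discussed by van der Schaft \citep{schaft}. Such energies can have local minima at many depths. The feature particular to this model is Eq.~\ref{eq:squares}, which makes every stable state a global minimum.

We have not treated disorder, asymmetric interactions, or the passage from finite networks to the mean-field equations. With disorder, the gains depend on two-point functions as well as on the currents, and it would be interesting to know whether a similar factorization exists.

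\appendix
\section{Appendix}

\subsection{Scope and existence of the fixed-point family}
\label{app:family}

Let $c$ be as in Eq.~\ref{eq:c}. Given any fixed point, join distinct regions $\mu$ and $\nu$ when $S^{\mu\nu}\neq0$, or equivalently $S^{\nu\mu}\ne0$. Applying the fixed-point equation twice gives $(b^\mu\psi^\mu)(b^\nu\psi^\nu)=1$ on each edge. Hence $b^\mu\psi^\mu=1$ throughout any connected component containing an odd cycle. There, the fixed-point equation reduces to Eq.~\ref{eq:fam-sym} and $(a^\mu-b^\mu)S^{\mu\mu}=0$. An isolated region with a nonzero row has $a^\mu\psi^\mu=1$. Thus, without ties, Eqs.~\ref{eq:family} describe every fixed point in which all rows are nonzero and each component with an edge has an odd cycle.

Next, put $q^\mu=b^\mu-1/b^\mu$. Then $\Fam(\Rt)$ is nonempty if, and only if,
\begin{equation}
a^\mu\ge1\ \text{ for }\mu\notin\Rt,\qquad
0<q^\mu\le\sum_{\nu\in\Rt\setminus\{\mu\}}q^\nu\ \text{ for }\mu\in\Rt.
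\end{equation}
The first condition says that $\psi^\mu=1/a^\mu$ can be solved for $S^{\mu\mu}$. On the routing regions, Eqs.~\ref{eq:family} make $x^{\mu\nu}=(\pi/2)(S^{\mu\nu}/u^\mu)^2$ a symmetric nonnegative matrix with zero diagonal and row sums $q^\mu>0$. Conversely, any such matrix gives a solution $S^{\mu\nu}=u^\mu\sqrt{2x^{\mu\nu}/\pi}$. The second condition is necessary because $x^{\mu\nu}\le q^\nu$.

For sufficiency, divide a circle into arcs of lengths $q^\mu$, and let $x^{\mu\nu}$ be the length of the part of arc $\mu$ antipodal to arc $\nu$. This matrix is symmetric and has the required row sums. Its diagonal vanishes because no arc exceeds half the circle. This is the real-valued form of the classical degree condition for loopless multigraphs \citep{hakimi}.

\subsection{Neutral directions and the fixed-point manifold}
\label{app:manifold}

In the variables $Z^{\mu\nu}=S^{\mu\nu}/u^\mu$, the linear conditions in Eqs.~\ref{eq:family} define a space of symmetric matrices of dimension $M(M-1)/2+R-M$. The gains add $R$ constraints, which fix the numbers $|\bm Z^\mu|^2$. The solutions of the linearized conditions therefore span at least $M(M-3)/2$ dimensions.

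Suppose that $M\ge3$, that $a^\mu>1$ for $\mu\notin\Rt$, and that all currents between distinct routing regions are nonzero at $S_0$. A relation $\sum_\mu\lambda^\mu\,d|\bm Z^\mu|^2=0$ on this space then requires $\lambda^\mu=0$ outside $\Rt$, and $\lambda^\mu+\lambda^\nu=0$ for distinct $\mu,\nu\in\Rt$. All $\lambda^\mu$ therefore vanish, so the constraints are independent. By the implicit function theorem, $\Fam(\Rt)$ is a manifold near $S_0$, of the dimension $M(M-3)/2$ found in \citep{clark}. Its tangent space consists of the perturbations in Theorem~1(c).

\subsection{Properties of the global energy}
\label{app:energy}

\textit{Descent.} The definition of the gain gives
\begin{equation}
(\psi^\mu)^2+\frac\pi2|\bm Y^\mu|^2=1.
\label{eq:sphere}
\end{equation}
Differentiating, $-(2/\pi)\,d\psi^\mu=\bm S^\mu\cdot d\bm Y^\mu$. By the symmetry of $c$,
\begin{equation}
dF=\sum_{\mu,\nu}\big(S^{\mu\nu}-c^{\mu\nu}Y^{\nu\mu}\big)\,dY^{\mu\nu}=-\ip{\dot S}{dY}.
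\end{equation}
Moreover, $dY=G\,dS$, where $G$ applies $\psi^\mu K^\mu$ to row $\mu$. This operator is self-adjoint, with eigenvalues between $\min_\mu(\psi^\mu)^3$ and $1$. Hence
\begin{equation}
\nabla F=-G\dot S,\qquad \dot F=-\ip{\dot S}{G\dot S},
\label{eq:descent}
\end{equation}
and $\dot F<0$ away from fixed points.

\textit{Fixed points satisfying Eq.~\ref{eq:loop}.} For any fixed point $S_0$ and any $S$,
\begin{equation}
F(S)-F(S_0)=\sum_\mu\frac{(\psi^\mu-\psi_0^\mu)^2}{\pi\psi_0^\mu}
+\frac12\sum_{\mu,\nu}Y^{\mu\nu}\bigg(\frac{Y^{\mu\nu}}{\psi_0^\mu}-c^{\mu\nu}Y^{\nu\mu}\bigg).
\label{eq:squares}
\end{equation}
Indeed, the two sides differ by a constant by Eq.~\ref{eq:sphere}, and both vanish at $S_0$ by the fixed-point equation. The last sum consists of a term $(1/\psi_0^\mu-c^{\mu\mu})(Y^{\mu\mu})^2$ for each region and a form $x^2/\psi_0^\mu-2c^{\mu\nu}xy+y^2/\psi_0^\nu$ for each pair $(x,y)=(Y^{\mu\nu},Y^{\nu\mu})$ with $\mu<\nu$. Under Eq.~\ref{eq:loop}, all of these are nonnegative. Thus $S_0$ is a global minimum, and the first sum shows that every global minimum has gains $\psi_0^\mu$.

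\textit{Fixed points violating Eq.~\ref{eq:loop}.} At a fixed point, $S_0^{\mu\mu}=c^{\mu\mu}\psi_0^\mu S_0^{\mu\mu}$ and $S_0^{\mu\nu}=(c^{\mu\nu})^2\psi_0^\mu\psi_0^\nu S_0^{\mu\nu}$. A loop with gain above one therefore carries no current. Perturbations supported on this loop are fixed by $K$, so they form an invariant subspace of the Jacobian, on which $\dot\sigma^{\mu\nu}=-\sigma^{\mu\nu}+c^{\mu\nu}\psi_0^\nu\sigma^{\nu\mu}$. This gives the positive eigenvalue $c^{\mu\mu}\psi_0^\mu-1$ or $|c^{\mu\nu}|(\psi_0^\mu\psi_0^\nu)^{1/2}-1$, so $S_0$ is unstable.

\subsection{Convergence and nonlinear stability}
\label{app:convergence}

We finish the proof of Theorem~2 with two standard results.
\begin{enumerate}
\item[(i)] If $F$ is real analytic near $S_*$, there are $C>0$, $\theta\in(0,1)$, and a ball $B$ about $S_*$ on which $|F-F(S_*)|^\theta\le C\|\nabla F\|$ \citep{lojasiewicz}.
\item[(ii)] Let $g:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $Dg$ everywhere invertible. The points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus above one form a null set \citep[Thm.~2]{lee}.
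\end{enumerate}

We apply (i) through the usual arc-length argument, as in \citep{absil}. Consider a nonconstant trajectory with $F\ge F(S_*)$ for all $t\ge0$. Since $F$ strictly decreases, this inequality is strict. By Eq.~\ref{eq:descent}, there is $\gamma>0$ such that $-\dot F\ge\gamma\|\dot S\|^2\ge\gamma\|\dot S\|\,\|\nabla F\|$ on $B$. While the trajectory is in $B$, it follows that
\begin{equation}
\|\dot S\|\le-\frac{C}{\gamma(1-\theta)}\,\frac{d}{dt}\big(F-F(S_*)\big)^{1-\theta}.
\end{equation}
The distance traveled between a time $t_0$ and the next exit from $B$ is thus at most a constant times $(F(S(t_0))-F(S_*))^{1-\theta}$. Consequently, for each $\varepsilon>0$ there is $\delta>0$ such that any such trajectory, once within $\delta$ of $S_*$, stays within $\varepsilon$ of it.

Taking $S_*$ to be a global minimum shows that global minima are stable. By Appendix~\ref{app:energy}, stable fixed points satisfy Eq.~\ref{eq:loop}, and fixed points satisfying Eq.~\ref{eq:loop} are global minima with common gains. This proves (b).

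For (a), Eq.~\ref{eq:sphere} bounds the feedback term in Eq.~\ref{eq:dyn}. Every forward trajectory is therefore bounded and has an accumulation point $S_*$ as $t\to\infty$. By descent, $F\ge F(S_*)$ along the trajectory. The argument above then gives convergence to $S_*$, which must be a fixed point. Every unstable fixed point violates Eq.~\ref{eq:loop} and so has a positive eigenvalue. Applying (ii) to the time-one map of the flow, which is a diffeomorphism, shows that such limits occur only for a null set of initial conditions.

For (c), the points of $\Fam(\Rt_*)$ have gains $1/\max(a^\mu,b^\mu)$. They satisfy Eq.~\ref{eq:loop}, since $(c^{\mu\nu})^2=b^\mu b^\nu$ for $\mu\neq\nu$, and hence are stable. By (b), every stable fixed point has the same gains. Its loop gain is then below one for the self-loop of each $\mu\in\Rt_*$ and for each pair involving a region outside $\Rt_*$, so these currents vanish. For the remaining pairs, the fixed-point equation is Eq.~\ref{eq:fam-sym}. The fixed point therefore lies in $\Fam(\Rt_*)$. \done

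\end{document}
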